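# Viscosity Solutions of Pessimistic Bilevel Problems: a Lower Bound for All Inner Regularizations and the Schur Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lignola and Morgan define viscosity solutions of a pessimistic bilevel problem through inner regularizations of the lower level. We determine how far their existence and approximation results can be pushed by choosing the regularization well, when the leader's set is compact metric and the follower moves in a convex weakly compact set. In every Banach space without the Schur property, hence in every infinite dimensional reflexive space, we construct a linear lower level problem on which every inner regularization fails. For all bilinear leader objectives outside a σ-porous set, which depends on the regularization and on an arbitrarily prescribed rate, there is no viscosity solution and the security value is not approached at that rate. In Schur spaces, on the contrary, each lower level satisfying the usual continuity assumptions has one inner regularization which gives a viscosity solution, and a common rate, for all Hölder objectives that are concave in the follower's variable. If the leader sees the follower through a bounded linear operator, the dividing line is the complete continuity of that operator. Concavity cannot be dropped, and Hölder continuity cannot be weakened to continuity.

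## 1 Introduction

This paper deals with the limits of regularization methods for pessimistic bilevel optimization problems, $(PBOP)$, in Banach spaces. Such a problem may have no solution, because the solutions map $\mathcal M$ of the lower level need not be lower semicontinuous. A classical remedy is to let the follower use approximate solutions [1, 2]. Lignola and Morgan [3] isolated the properties of these enlargements in the notion of *inner regularization*. Adapting an idea of Attouch [4], they called *viscosity solution* a point approached by solutions of the regularized problems along every vanishing sequence of parameters. More families appear in [5], and [6] is a survey.

Two questions are left by [3], whose items we cite from the working paper:

1) can an inner regularization be chosen, knowing only the lower level, so that it gives a viscosity solution for each leader in a natural class?

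2) can it be chosen so that the regularized values converge at a rate common to the class?

Proposition 4.1 of [3] states that any inner regularization gives a viscosity solution. However, its proof finds a cluster point after the sequence of parameters has been fixed, whereas the definition asks for one point serving all sequences. We show that the statement is false with the definition as given, and that in general no choice of regularization restores it. The second question does not depend on the order of these quantifiers.

The two questions have the same answer. We assume that the leader's set is compact metric, that the follower moves in a convex weakly compact subset of a Banach space $Y$, and that the lower level satisfies the continuity hypotheses of [3]. Let the leader's objective be $G(t,Ay)$, where $A$ is a fixed bounded linear operator.

- If $A$ is not completely continuous, there is a linear lower level for which both answers are negative. Each inner regularization fails for a generic bilinear $G$ (Proposition 3.1).
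- If $A$ is completely continuous, both answers are positive for every lower level, in the class of Hölder functions $G$ concave in the second variable (Proposition 4.1). This needs a new regularization, since the $\varepsilon$-solutions maps fail already on the real line.

For the identity operator, this characterizes the Schur property. In finite dimensions we also characterize the inner regularizations which work for all smooth leaders, concave or not. One exists if and only if $\mathcal M$ lacks lower semicontinuity at no more than one point.

Other approximation schemes give Γ-convergence [7], or optimality of accumulation points when the pessimistic objective is lower semicontinuous [8]. We know of no earlier lower bound valid for all inner regularizations. Related phenomena are known in single-level problems: central paths may fail to converge [9], and approximate solutions of ill-posed linear equations may converge arbitrarily slowly [10]. Our negative results use the classical Baire category method. The positive one borrows trembles, and trembles of different orders of magnitude, from Selten [11] and Myerson [12]; see [13] for their use in Stackelberg games.

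Section 2 contains the definitions. The lower bound is proved in Section 3. Section 4 gives the existence result and the two characterizations. Examples are collected in Section 5 and final comments in Section 6.

## 2 Preliminaries

### 2.1 The problem, notations and definitions

Let $Y$ be a real Banach space, with strong and weak topologies $s$ and $w$. All continuity notions are sequential. A *lower level* consists of sets $T'$ and $Y'$, a map $\mathcal K$ from $T'$ to the nonempty subsets of $Y'$, and a function $F:T'\times Y'\to\mathbb R$. We call it *standard* when:

- $H_1)$ $(T',d)$ is a nonempty compact metric space, with topology $\tau$, and $Y'\subseteq Y$ is convex and weakly compact;
- $H_2)$ $\mathcal K$ is $(\tau,s)$-lower semicontinuous and $(\tau,w)$-closed;
- $H_3)$ $F$ is $(\tau\times w)$-lower semicontinuous and $(\tau\times s)$-upper semicontinuous.

All lower levels below are standard. The set $\mathcal M(t)$ of minimum points of $F(t,\cdot)$ over $\mathcal K(t)$ is then nonempty and weakly compact. Given a leader objective $L:T'\times Y'\to\mathbb R$, the problem is

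$$(PBOP)\qquad \text{minimize }\ \psi(t)=\sup_{y\in\mathcal M(t)}L(t,y)\ \text{ over } T',$$

and $\omega=\inf_{T'}\psi$ is its *security value*. We call $L$ *admissible* if it is $(\tau\times w)$-continuous. A standard lower level and an admissible objective satisfy all the hypotheses on the data in [3, Propositions 2.4 and 4.1].

**Definition 2.1** [3] *A family $\mathfrak T=\{\mathcal T^\varepsilon,\varepsilon>0\}$ of set-valued maps from $T'$ to $Y'$ is an inner regularization if:*

- $R_1)$ *$\mathcal M(t)\subseteq\mathcal T^\varepsilon(t)$ for all $t$ and $\varepsilon$;*
- $R_2)$ *$w\text{-}\limsup_k\mathcal T^{\varepsilon_k}(t_k)\subseteq\mathcal M(t)$ whenever $t_k\to t$ and $\varepsilon_k\downarrow0$;*
- $R_3)$ *each $\mathcal T^\varepsilon$ is $(\tau,s)$-lower semicontinuous.*

By [3, Corollary 2.1], the strict $\varepsilon$-solutions maps

$$\widetilde{\mathcal M}^\varepsilon(t)=\Big\{y\in\mathcal K(t):F(t,y)<\min_{\mathcal K(t)}F(t,\cdot)+\varepsilon\Big\}$$

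form an inner regularization $\widetilde{\mathfrak M}$ of any standard lower level. In particular, $\mathcal M$ is $(\tau,w)$-closed.

For an inner regularization $\mathfrak T$ we put

$$i_\varepsilon(t)=\sup_{y\in\mathcal T^\varepsilon(t)}L(t,y),\qquad \varphi_\varepsilon=\inf_{T'}i_\varepsilon,\qquad S_\varepsilon=\{t\in T':i_\varepsilon(t)=\varphi_\varepsilon\}.$$

**Definition 2.2** [3] *A point $\widetilde t\in T'$ is a $\mathfrak T$-viscosity solution if, for every sequence $\varepsilon_k\downarrow0$, one has $\varphi_{\varepsilon_k}\to\omega$ and there are points $t_k\in S_{\varepsilon_k}$ having a subsequence which converges to $\widetilde t$.*

A *rate* is a function $\gamma:\,]0,\infty[\,\to\,]0,\infty[$ with $\gamma(\varepsilon)\to0$ as $\varepsilon\to0$.

Throughout, $A:Y\to Z$ is a bounded linear operator into a Banach space. It is *completely continuous* if it maps weakly convergent sequences to norm convergent ones. The space $Y$ has the *Schur property* if its identity is completely continuous.

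We call a subset $N$ of a Banach space *porous* if there is $c>0$ such that every ball, of any radius $r$, contains a ball of radius $cr$ disjoint from $N$. A countable union of porous sets is *σ-porous*. Such a set is meagre, so its complement is dense.

### 2.2 Properties shared by all inner regularizations

Let $S$ be the set of limits of convergent minimizing sequences for $\psi$. It is nonempty and compact, being the set of minimum points of the lower semicontinuous envelope of $\psi$. The following facts are essentially contained in [3].

**Proposition 2.1** *If $\mathfrak T$ is an inner regularization and $L$ is admissible, then:*

1. *$i_\varepsilon$ is lower semicontinuous, $i_\varepsilon\ge\psi$ and $S_\varepsilon\neq\emptyset$;*
2. *$i_\varepsilon\to\psi$ pointwise and $\varphi_\varepsilon\to\omega$ as $\varepsilon\to0$;*
3. *if $\varepsilon_k\to0$, $t_k\in S_{\varepsilon_k}$ and $t_k\to t$, then $t\in S$;*
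4. *$\widetilde t$ is a $\mathfrak T$-viscosity solution if and only if $d(\widetilde t,S_\varepsilon)\to0$ as $\varepsilon\to0$.*

**Proof**

Point 1 follows from $R_1)$, $R_3)$ and the compactness of $T'$.

Suppose that $i_{\varepsilon_k}(t)>\psi(t)+\eta$ for some $\eta>0$ and $\varepsilon_k\downarrow0$. Take $y_k\in\mathcal T^{\varepsilon_k}(t)$ with $L(t,y_k)>\psi(t)+\eta$. A subsequence converges weakly, and its limit is in $\mathcal M(t)$ by $R_2)$. This contradicts the continuity of $L$. So $i_\varepsilon(t)\to\psi(t)$, and the inequalities $\omega\le\varphi_\varepsilon\le i_\varepsilon(t)$ complete Point 2.

Point 3 holds because $\omega\le\psi(t_k)\le\varphi_{\varepsilon_k}$.

By Point 2, Definition 2.2 says that $\liminf_k d(\widetilde t,S_{\varepsilon_k})=0$ for every sequence $\varepsilon_k\downarrow0$. This is Point 4. $\square$

## 3 A lower level on which every inner regularization fails

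In this section $A$ is **not** completely continuous. Then there is a weakly null sequence $(e_j)_{j\ge0}$ in $Y$ with $\inf_j\|Ae_j\|>0$.

By the Bessaga–Pełczyński selection principle [14], a weakly null sequence bounded away from zero in norm has a basic subsequence. The coordinate functionals of that subsequence are uniformly bounded. Applying this to $(Ae_j)_j$, relabelling, and using the Hahn–Banach theorem, we obtain a bounded sequence $(z_j^*)_j$ in $Z^*$ such that the functionals $f_j=z_j^*\circ A$ satisfy

$$f_j(e_j)=1,\qquad f_j(e_m)=0\quad(m\neq j).$$

Let

$$\Delta=\Big\{(x_j)_{j\ge0}:x_j\ge0,\ \sum_jx_j\le1\Big\},\qquad Q=\Big\{\sum_jx_je_j:x\in\Delta\Big\}.$$

The set $\Delta$ is compact for coordinatewise convergence. The map $x\mapsto\sum_jx_je_j$ is continuous from $\Delta$ to $(Y,w)$, since $y^*(e_j)\to0$ for every $y^*\in Y^*$. Hence $Q$ is convex and weakly compact. Moreover, a sequence $(y_k)_k$ in $Q$ is weakly null as soon as $f_j(y_k)\to0$ for every $j$.

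Let $T'$ be the closed Euclidean unit ball of $\mathbb R^n$, $n\ge1$. Let $Y'$ be any convex weakly compact set containing $Q$. Put

$$\sigma(t)=1-|t|^2,\qquad v=\sum_{j\ge1}2^{-j}f_j-f_0,$$

and define

$$\mathcal K(t)=\{y\in Q:v(y)\le\sigma(t)\},\qquad F(t,y)=\sigma(t)f_0(y).\tag{1}$$

Thus the follower minimizes a linear function over a fixed convex set cut by one moving half-space.

This lower level is standard. Only the lower semicontinuity of $\mathcal K$ needs a check. If $y\in\mathcal K(t)$ and $t_k\to t$, set $\lambda_k=|\sigma(t_k)-\sigma(t)|$ and $y_k=(1-\lambda_k)y+\lambda_ke_0$. Then $y_k\in Q$, $y_k\to y$ strongly, and $v(y_k)\le\sigma(t)-\lambda_k\le\sigma(t_k)$.

Since $f_0\ge0$ on $Q$ and $0\in\mathcal K(t)$, we have

$$\mathcal M(t)=\Big\{y\in Q:f_0(y)=0,\ \sum_{j\ge1}2^{-j}f_j(y)\le\sigma(t)\Big\}\quad\text{if }|t|<1,$$

while $\mathcal M(t)=\mathcal K(t)$ if $|t|=1$. Therefore:

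- $M_1)$ $0\in\mathcal M(t)$ for every $t$;
- $M_2)$ if $|t_k|<1$, $|t_k|\to1$ and $y_k\in\mathcal M(t_k)$, then $(y_k)_k$ is weakly null;
- $M_3)$ $e_m\in\mathcal M(t)$ whenever $m\ge1$ and $\sigma(t)\ge2^{-m}$;
- $M_4)$ $p_j:=\tfrac12(e_j+2^{-j}e_0)\in\mathcal M(t)$ whenever $j\ge1$ and $|t|=1$.

Let $\mathcal B=(Z^*)^{n+1}$, with norm $\|\ell\|=\|\ell_0\|+\dots+\|\ell_n\|$. The *bilinear objectives* are

$$L_\ell(t,y)=\langle\ell_0+t_1\ell_1+\dots+t_n\ell_n,\;Ay\rangle,\qquad\ell\in\mathcal B.\tag{2}$$

They are admissible. A superscript $\ell$ marks the quantities computed for $L_\ell$. By $M_1)$ and $M_2)$, for every $\ell$,

$$\psi^\ell\ge0,\qquad\lim_{|t|\to1,\ |t|<1}\psi^\ell(t)=0,\qquad\omega^\ell=0.\tag{3}$$

**Proposition 3.1** *Assume that $A$ is not completely continuous. Let $\mathfrak T$ be any inner regularization of the lower level (1) and let $\gamma$ be any rate. Then there is a σ-porous set $N\subseteq\mathcal B$ with the following property. For every $\ell\notin N$ and every $a$ with $|a|=1$, there is a sequence $\varepsilon_k\downarrow0$ such that*

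$$\sup_{t\in S^\ell_{\varepsilon_k}}|t-a|\to0\qquad\text{and}\qquad\frac{\varphi^\ell_{\varepsilon_k}-\omega^\ell}{\gamma(\varepsilon_k)}\to+\infty.\tag{4}$$

*In particular, for $\ell\notin N$ there is no $\mathfrak T$-viscosity solution.*

The idea is that $R_3)$ keeps the leader at some distance from the sphere. However small that distance is, $M_3)$ leaves all but finitely many directions $e_m$ available to the follower. A small change of the objective in one of these directions then decides where the leader goes.

**Proof**

Choose $B\ge1$ with $\|z_j^*\|\le B$ for all $j$ and $\|Ay\|\le B$ on $Y'$. Then $|f_j|\le B^2$ on $Y'$, and

$$|i_\varepsilon^\ell(t)-i_\varepsilon^{\ell'}(t)|\le B\|\ell-\ell'\|\qquad\text{for all }\varepsilon,t,\ell,\ell'.\tag{5}$$

For $|a|=1$ and an integer $k\ge1$, let $\Omega(a,k)$ be the set of those $\ell$ for which there exists $\varepsilon<1/k$ with

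$$S_\varepsilon^\ell\subseteq\{t:|t-a|<1/k\}\qquad\text{and}\qquad\varphi_\varepsilon^\ell>k\gamma(\varepsilon).$$

We prove that the complement of $\Omega(a,k)$ is porous. Fix $\ell\in\mathcal B$ and $r>0$, and set

$$\kappa=\frac r{8k^2},\qquad\theta=\frac\kappa{4B^2}.$$

*Step 1: making the sphere costly.* The sequence $(p_j)_j$ is weakly null, so there is $j\ge1$ with $|L_\ell(t,p_j)|\le r/4$ on $T'$. Let $\ell'=\ell+(rz_j^*,0,\dots,0)$, so that $L_{\ell'}=L_\ell+rf_j$. Then

$$L_{\ell'}(t,p_j)\ge r/4\qquad\forall\,t\in T'.\tag{6}$$

*Step 2: choosing a comparison point and $\varepsilon$.* By (3) there is $\lambda\in\,]0,1[$ such that $b=\lambda a$ satisfies $\psi^{\ell'}(b)+B^2r(1-\lambda)<\kappa/4$. By Proposition 2.1 we can fix $\varepsilon<1/k$ such that

$$i^{\ell'}_\varepsilon(b)+B^2r(1-\lambda)<\kappa/4,\qquad k\gamma(\varepsilon)<\theta/4.\tag{7}$$

*Step 3: using a remote direction.* For $m>j$ let

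$$\ell^m=\ell'+\big((\theta+r)z_m^*,\,-ra_1z_m^*,\dots,-ra_nz_m^*\big),$$

so that

$$L_{\ell^m}(t,y)=L_{\ell'}(t,y)+\big(\theta+r(1-a\cdot t)\big)f_m(y).$$

We have $\|\ell^m-\ell\|\le(n+3)Br$. So the functions $L_{\ell^m}(t,\cdot)$ have a Lipschitz constant $\Lambda>0$ independent of $m$ and $t$. By (7),

$$i_\varepsilon^{\ell^m}(b)<\kappa/4+B^2\theta=\kappa/2\qquad\forall\,m>j.\tag{8}$$

The set of $t$ such that $\operatorname{dist}(p_j,\mathcal T^\varepsilon(t))<r/(8\Lambda)$ is open in $T'$ by $R_3)$. It contains the unit sphere by $R_1)$ and $M_4)$. Hence it contains $\{t\in T':\sigma(t)<\rho\}$ for some $\rho>0$ which does not depend on $m$. As $f_m(p_j)=0$, inequality (6) gives

$$i_\varepsilon^{\ell^m}(t)\ge r/8\qquad\text{if }\sigma(t)<\rho\text{ and }m>j.\tag{9}$$

Now fix $m>j$ so large that $2^{-m}\le\rho$ and $|L_{\ell'}(t,e_m)|\le\theta/2$ on $T'$. We use $M_3)$, $R_1)$ and the inequality $1-a\cdot t\ge|t-a|^2/2$, valid on $T'$, to get

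$$i_\varepsilon^{\ell^m}(t)\ge L_{\ell^m}(t,e_m)\ge\frac\theta2+\frac r2|t-a|^2\qquad\text{if }\sigma(t)\ge\rho.\tag{10}$$

By (9) and (10),

$$i_\varepsilon^{\ell^m}\ge\theta/2\ \text{ on }T',\qquad i_\varepsilon^{\ell^m}(t)\ge\kappa\ \text{ if }|t-a|\ge1/k.\tag{11}$$

*Step 4: porosity.* Let $\|\ell''-\ell^m\|\le\theta/(4B)$. By (5), $i_\varepsilon^{\ell''}$ and $i_\varepsilon^{\ell^m}$ differ by at most $\theta/4\le\kappa/16$. From (7), (8) and (11) we obtain $\varphi_\varepsilon^{\ell''}\ge\theta/4>k\gamma(\varepsilon)$ and

$$i_\varepsilon^{\ell''}(b)<\tfrac9{16}\kappa<\tfrac{15}{16}\kappa\le i_\varepsilon^{\ell''}(t)\qquad\text{if }|t-a|\ge1/k.$$

So $\ell''\in\Omega(a,k)$. Thus the ball with centre $\ell$ and radius $(n+4)Br$ contains a ball of radius $\theta/(4B)=r/(128k^2B^3)$ lying in $\Omega(a,k)$. This is the required porosity.

*Step 5: conclusion.* Let $D$ be a countable dense subset of the unit sphere. Let $N$ be the union of the complements of the sets $\Omega(a,k)$, for $a\in D$ and $k\ge1$.

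Given $\ell\notin N$ and $|a|=1$, take $a^k\in D$ converging to $a$. Let $\varepsilon_k<1/k$ be provided by the relation $\ell\in\Omega(a^k,k)$. Since $\omega^\ell=0$, a decreasing subsequence of $(\varepsilon_k)_k$ satisfies (4).

By Point 4 of Proposition 2.1, a viscosity solution would have to equal both $a$ and $-a$. So there is none. $\square$

**Remark 3.1** The maps $\mathcal T^\varepsilon$ need not be monotone in $\varepsilon$ or convex-valued, and they may violate the constraint $\mathcal K(t)$. Since σ-porous sets are stable under countable unions, one objective $L_\ell$ defeats any given countable collection of inner regularizations and rates.

**Remark 3.2** If Definition 2.2 is weakened by asking for only one sequence $(\varepsilon_k)_k$, existence holds by the argument of [3]. For $\ell\notin N$, however, every point of the unit sphere is then a solution, and the lower bound in (4) is unaffected.

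## 4 Existence of viscosity solutions

### 4.1 Leaders concave in the follower's variable

Let $\mathcal H(A)$ be the class of objectives $L(t,y)=G(t,Ay)$, where $G:T'\times A(Y')\to\mathbb R$ is concave in the second variable and

$$|G(t,z)-G(t',z')|\le c_G\big(d(t,t')+\|z-z'\|\big)^\alpha\tag{12}$$

for some $c_G>0$ and $\alpha\in\,]0,1]$ depending on $G$. If $A$ is completely continuous, then $A(Y')$ is norm compact and these objectives are admissible.

In general $\widetilde{\mathcal M}^\varepsilon(t)$ does not approach $\mathcal M(t)$ uniformly in $t$. Uniformity is recovered if the leader is allowed to move a little.

**Lemma 4.1** *Assume that $A$ is completely continuous, and let $\eta>0$. For all sufficiently small $\varepsilon$,*

$$\forall\,t\in T'\ \ \exists\,t'\in T':\quad d(t,t')\le\eta\ \text{ and }\ \operatorname{dist}\big(Ay,A\mathcal M(t)\big)\le\eta\ \ \forall\,y\in\widetilde{\mathcal M}^\varepsilon(t').\tag{13}$$

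**Proof**

The nonempty compact subsets of $A(Y')$ form a compact space for the Hausdorff distance $d_H$. So the set of pairs $(t,A\mathcal M(t))$ is totally bounded. Choose $t_1,\dots,t_q$ such that each $t$ satisfies, for some $j$,

$$d(t,t_j)\le\eta,\qquad d_H\big(A\mathcal M(t),A\mathcal M(t_j)\big)\le\eta/2.$$

Apply Point 2 of Proposition 2.1 to $\widetilde{\mathfrak M}$, at the point $t_j$, with the admissible objective $\operatorname{dist}(Ay,A\mathcal M(t_j))$. For small $\varepsilon$ and all $j\le q$, this distance is at most $\eta/2$ on $\widetilde{\mathcal M}^\varepsilon(t_j)$. Hence $t'=t_j$ satisfies (13). $\square$

For a completely continuous $A$ we now build a regularization from three ingredients, none of which involves $L$.

- By Lemma 4.1 there are integers $R=R(\varepsilon)\ge2$, tending to infinity slowly enough as $\varepsilon\to0$, such that (13) holds for all small $\varepsilon$ with $\eta=\eta(\varepsilon)=\exp(-R^4)$.
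- Let $\Gamma\subseteq[0,1]$ be compact and let $\pi:\Gamma\to T'$ be continuous and onto. Such a pair exists, because every nonempty compact metric space is a continuous image of the Cantor set [15, Theorem 4.18].
- Let $\mathcal C=\mathcal K$ if $\mathcal K$ is convex-valued, and $\mathcal C\equiv Y'$ otherwise.

Define

$$h_\varepsilon(t)=\min\Big\{2,\ \min_{\xi\in\Gamma}\big(\xi+R\,d(t,\pi(\xi))\big)\Big\},\qquad\delta_\varepsilon(t)=\exp\big(-R^{\,3-h_\varepsilon(t)}\big),$$

$$\mathcal N^\varepsilon(t)=\big(1-\delta_\varepsilon(t)\big)\widetilde{\mathcal M}^\varepsilon(t)+\delta_\varepsilon(t)\,\mathcal C(t),\qquad\mathfrak N=\{\mathcal N^\varepsilon,\varepsilon>0\}.$$

The follower thus trembles with a weight whose order of magnitude depends on the leader's decision. The function $\delta_\varepsilon$ is continuous and, since $0\le h_\varepsilon\le2$,

$$\eta(\varepsilon)\le\delta_\varepsilon(t)\le\exp(-R).\tag{14}$$

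**Proposition 4.1** *Assume that the lower level is standard and that $A$ is completely continuous. Then:*

1. *$\mathfrak N$ is an inner regularization, and $\mathcal N^\varepsilon(t)\subseteq\mathcal K(t)$ if $\mathcal K$ is convex-valued;*
2. *for every $L\in\mathcal H(A)$, its regularized values satisfy $\varphi_\varepsilon-\omega=O(1/R(\varepsilon))$;*
3. *for every $L\in\mathcal H(A)$ there exists an $\mathfrak N$-viscosity solution.*

**Proof**

*Point 1.* The set $\mathcal C(t)$ is convex and contains $\mathcal K(t)$, so

$$\mathcal M(t)\subseteq\mathcal N^\varepsilon(t)\subseteq\mathcal C(t)\subseteq Y'.$$

Every point of $\mathcal N^\varepsilon(t)$ lies within $\exp(-R)\operatorname{diam}Y'$ of a point of $\widetilde{\mathcal M}^\varepsilon(t)$. Hence $R_2)$ passes from $\widetilde{\mathfrak M}$ to $\mathfrak N$. Condition $R_3)$ holds because $\widetilde{\mathcal M}^\varepsilon$ and $\mathcal C$ are $(\tau,s)$-lower semicontinuous and $\delta_\varepsilon$ is continuous.

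*Point 2.* Fix $L\in\mathcal H(A)$. Following a classical device from selection theory, put

$$\xi^*=\min\pi^{-1}(S),\qquad t^*=\pi(\xi^*).$$

Let $\varepsilon$ be small and $\eta=\eta(\varepsilon)$. Since $t^*\in S$, there is $t$ with $d(t,t^*)\le\eta$ and $\psi(t)\le\omega+\eta$. Let $t'_\varepsilon$ correspond to $t$ in (13). Then $d(t'_\varepsilon,t^*)\le2\eta$, so

$$h_\varepsilon(t'_\varepsilon)\le\xi^*+2R\eta=\xi^*+o(1).\tag{15}$$

Let $c_0=\operatorname{diam}A(Y')$. Each $y\in\mathcal N^\varepsilon(t'_\varepsilon)$ satisfies $\operatorname{dist}(Ay,A\mathcal M(t))\le\eta+c_0\delta_\varepsilon(t'_\varepsilon)$. By (12) and (14),

$$\varphi_\varepsilon\le i_\varepsilon(t'_\varepsilon)\le\psi(t)+c_G\big(2\eta+c_0\delta_\varepsilon(t'_\varepsilon)\big)^\alpha\le\omega+c_1\,\delta_\varepsilon(t'_\varepsilon)^\alpha,\tag{16}$$

where $c_1=1+c_G(2+c_0)^\alpha$. So $0\le\varphi_\varepsilon-\omega\le c_1\exp(-\alpha R)=O(1/R)$.

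*Point 3.* The function $\overline L(t)=\sup_{y\in\mathcal C(t)}L(t,y)$ is lower semicontinuous, and $\omega\le i_\varepsilon\le\overline L$. If $\overline L(\bar t)=\omega$ for some $\bar t$, then $\bar t\in S_\varepsilon$ for all $\varepsilon$, and $\bar t$ is a viscosity solution.

Otherwise $\kappa=\min_{T'}\overline L-\omega$ is positive. We show that then every choice of $t_\varepsilon\in S_\varepsilon$ converges to $t^*$. By concavity, for every $t$,

$$i_\varepsilon(t)\ge\big(1-\delta_\varepsilon(t)\big)\psi(t)+\delta_\varepsilon(t)\overline L(t)\ge\omega+\kappa\,\delta_\varepsilon(t).$$

Together with (16), this gives $\kappa\,\delta_\varepsilon(t_\varepsilon)\le c_1\delta_\varepsilon(t'_\varepsilon)^\alpha$. Take logarithms and use $R^{3-h_\varepsilon}\ge R\to\infty$. For small $\varepsilon$ we find

$$R^{\,3-h_\varepsilon(t_\varepsilon)}\ge\alpha R^{\,3-h_\varepsilon(t'_\varepsilon)}-\log\frac{c_1}\kappa\ge\frac\alpha2R^{\,3-h_\varepsilon(t'_\varepsilon)}.$$

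Therefore, by (15),

$$h_\varepsilon(t_\varepsilon)\le h_\varepsilon(t'_\varepsilon)+\frac{\log(2/\alpha)}{\log R}\le\xi^*+o(1).$$

In particular $h_\varepsilon(t_\varepsilon)<2$ for small $\varepsilon$. So there is $\xi_\varepsilon\in\Gamma$ with

$$\xi_\varepsilon\le\xi^*+o(1),\qquad d\big(t_\varepsilon,\pi(\xi_\varepsilon)\big)\le2/R.$$

Suppose that $\xi_{\varepsilon_k}\to\xi$ along some sequence $\varepsilon_k\to0$. Then $\xi\le\xi^*$ and $t_{\varepsilon_k}\to\pi(\xi)$. Point 3 of Proposition 2.1 gives $\pi(\xi)\in S$, so $\xi=\xi^*$. As $\Gamma$ is compact, $\xi_\varepsilon\to\xi^*$ and $t_\varepsilon\to t^*$. Thus $t^*$ is a viscosity solution. $\square$

We can now state the main result.

**Theorem 4.1** *For a bounded linear operator $A:Y\to Z$, the following assertions are equivalent:*

a) *$A$ is completely continuous.*

b) *Every standard lower level in $Y$ has an inner regularization which gives a viscosity solution for each $L\in\mathcal H(A)$.*

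c) *Every standard lower level in $Y$ with $T'=[-1,1]$ has an inner regularization which gives a viscosity solution for each bilinear objective (2).*

d) *Every standard lower level in $Y$ with $T'=[-1,1]$ has an inner regularization and a rate $\gamma$ such that $\varphi_\varepsilon-\omega=O(\gamma(\varepsilon))$ for each bilinear objective (2). The constant may depend on the objective.*

*In particular, when $A$ is the identity, each of b), c), d) holds if and only if $Y$ has the Schur property.*

**Proof**

Bilinear objectives belong to $\mathcal H(A)$. So b) implies c), and Proposition 4.1 shows that a) implies b) and d). If a) fails, Proposition 3.1 with $n=1$ shows that c) and d) fail. $\square$

**Remark 4.1** Finite dimensional spaces and $\ell^1$ have the Schur property. No infinite dimensional reflexive space has it, since its unit ball is weakly compact and not norm compact. When $Y$ is reflexive, a) means that $A$ is compact.

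### 4.2 Arbitrary smooth leaders

Without concavity, finite dimension does not help. Here $T'\subseteq\mathbb R^n$ and $Y=\mathbb R^q$. We call $t\in T'$ *exact* for $\mathfrak T$ if $\mathcal M$ is lower semicontinuous at $t$ and $\mathcal T^\varepsilon(t)=\mathcal M(t)$ for all sufficiently small $\varepsilon$.

**Theorem 4.2** *Let $\mathfrak T$ be an inner regularization of a standard lower level with $T'\subseteq\mathbb R^n$ and $Y=\mathbb R^q$. The following assertions are equivalent:*

a) *There is a $\mathfrak T$-viscosity solution for every continuous $L$.*

b) *There is a $\mathfrak T$-viscosity solution for every $L\in C^\infty(\mathbb R^{n+q})$.*

c) *At most one point of $T'$ is not exact for $\mathfrak T$.*

*An inner regularization with these properties exists if and only if $\mathcal M$ lacks lower semicontinuity at no more than one point.*

**Proof**

Clearly a) implies b).

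*c) implies a).* Suppose that $S$ contains an exact point $t$. Then $\psi$ is lower semicontinuous at $t$, so $\psi(t)=\omega$. For small $\varepsilon$ we get $i_\varepsilon(t)=\omega$ and $t\in S_\varepsilon$. If $S$ contains no exact point, it is a singleton. Then Points 3 and 4 of Proposition 2.1 and the compactness of $T'$ give the conclusion.

*b) implies c).* Assume that $a_1\ne a_2$ are not exact. For $\nu=1,2$ there are a nonempty compact set $W_\nu$ and a sequence $t_{\nu,j}\to a_\nu$ such that

$$d_H\big(\mathcal M(t_{\nu,j}),W_\nu\big)\to0,\qquad\mathcal T^\varepsilon(a_\nu)\not\subseteq W_\nu\ \text{ for arbitrarily small values of }\varepsilon.\tag{17}$$

Indeed, if $\mathcal M$ is lower semicontinuous at $a_\nu$, take $t_{\nu,j}=a_\nu$ and $W_\nu=\mathcal M(a_\nu)$. Otherwise there are $y\in\mathcal M(a_\nu)$ and $t_{\nu,j}\to a_\nu$ with $\inf_j\operatorname{dist}(y,\mathcal M(t_{\nu,j}))>0$. Along a subsequence, the sets $\mathcal M(t_{\nu,j})$ have a Hausdorff limit $W_\nu$, and $y\in\mathcal T^\varepsilon(a_\nu)\setminus W_\nu$ for all $\varepsilon$.

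Put

$$W=(\{a_1\}\times W_1)\cup(\{a_2\}\times W_2),\qquad\rho=\tfrac13|a_1-a_2|,\qquad V_\nu=\{t\in T':|t-a_\nu|\ge\rho\}.$$

Let $X_0$ be the set of nonnegative smooth functions vanishing near $W$. Let $X$ be its closure in the Fréchet space $C^\infty(\mathbb R^{n+q})$. The sets

$$\Omega(\nu,k)=\Big\{L\in X:\ \varphi_\varepsilon<\min_{V_\nu}i_\varepsilon\ \text{ for some }\varepsilon<1/k\Big\}$$

are open in $X$, because both sides of the inequality are $1$-Lipschitz in $L$ for the uniform norm on $T'\times Y'$. We show that they are dense.

Fix $\nu$ and let $\mu$ be the other index. The set $O=\{(t,y):|t-a_\nu|>\rho/2\}\setminus W$ is open. Take a $C^\infty$-convergent series of nonnegative smooth functions with compact supports in $O$, whose sum $P$ is positive on $O$. For $L_0\in X_0$ and $r>0$, the function $L=L_0+rP$ belongs to $X$ and vanishes near $\{a_\nu\}\times W_\nu$.

By (17), for some $j$ the function $L(t_{\nu,j},\cdot)$ vanishes on an open neighbourhood of $\mathcal M(t_{\nu,j})$. By $R_2)$ and compactness, this neighbourhood contains $\mathcal T^\varepsilon(t_{\nu,j})$ for all small $\varepsilon$. So $\varphi_\varepsilon=0$ for all small $\varepsilon$.

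Among these values choose $\varepsilon<1/k$ with $\mathcal T^\varepsilon(a_\mu)\not\subseteq W_\mu$. For every $t\in V_\nu$ the set $\{t\}\times\mathcal T^\varepsilon(t)$ then meets $O$, so $i_\varepsilon(t)>0$. By lower semicontinuity, $\min_{V_\nu}i_\varepsilon>0$. Hence $L\in\Omega(\nu,k)$, and density follows on letting $r\to0$.

By Baire's theorem some $L$ lies in all the sets $\Omega(\nu,k)$. For this $L$ and each $\nu$, there are arbitrarily small $\varepsilon$ for which $S_\varepsilon$ is contained in the ball of radius $\rho$ about $a_\nu$. The two balls are at positive distance, so there is no viscosity solution.

*Last assertion.* A point where $\mathcal M$ is not lower semicontinuous is never exact, so the condition is necessary. Conversely, let $\mathcal M$ be lower semicontinuous at every $t\neq a$. Put $\mathcal T^\varepsilon(t)=\mathcal M(t)\cup\mathcal M(a)$ if $|t-a|<\varepsilon$, and $\mathcal T^\varepsilon(t)=\mathcal M(t)$ otherwise. Then $R_1)$ is clear and $R_2)$ follows from the closedness of $\mathcal M$. Condition $R_3)$ holds because the fixed set $\mathcal M(a)$ has been added on an open neighbourhood of $a$. Every $t\ne a$ is exact. $\square$

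**Remark 4.2** In this setting $\widetilde{\mathcal M}^\varepsilon(t)$ is open in $\mathcal K(t)$ and $\mathcal M(t)$ is closed. So $t$ is not exact for $\widetilde{\mathfrak M}$ when $\mathcal K(t)$ is connected and $F(t,\cdot)$ is not constant on it. Two such values of $t$ suffice for some smooth leader to have no $\widetilde{\mathfrak M}$-viscosity solution.

## 5 Illustrative examples

The first example shows that $\mathfrak N$ cannot be replaced by $\widetilde{\mathfrak M}$ in Proposition 4.1. It is also an explicit counterexample to Point 1 of [3, Theorem 4.1] under Definition 2.2.

**Example 5.1** Let $T'=Y'=\mathcal K(t)=[0,1]$. Let $u(y)=c\exp(-1/y)\sin(1/y)$ and $u(0)=0$, with $c>0$ so small that $|u''|\le1$ on $[0,1]$. Take

$$F(t,y)=y^2+t\,u(y),\qquad L(t,y)=y.$$

The function $F(t,\cdot)$ is smooth, strongly convex and strictly increasing, so $\mathcal M(t)=\{0\}$. For $\widetilde{\mathfrak M}$ and $\varepsilon<1/2$, the value $i_\varepsilon(t)$ is the root $y_t$ of $F(t,y)=\varepsilon$. In particular $y_0=\sqrt\varepsilon$.

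- If $u(\sqrt\varepsilon)<0$, then $F(t,y_0)<\varepsilon$ for $t>0$. Hence $S_\varepsilon=\{0\}$.
- If $u(\sqrt\varepsilon)>0$, then $y_1<\sqrt\varepsilon$ and $u(y_1)=\varepsilon-y_1^2>0$. So $F(t,y_1)<\varepsilon$ for $t<1$, and $S_\varepsilon=\{1\}$.

Both cases occur for arbitrarily small $\varepsilon$, so there is no $\widetilde{\mathfrak M}$-viscosity solution.

For $\mathfrak N$ with $\Gamma=[0,1]$, the proof of Proposition 4.1 gives the unique viscosity solution $0$ if $\pi(\xi)=\xi$, and $1$ if $\pi(\xi)=1-\xi$. Thus viscosity solutions depend on the family used.

The second example shows that condition (12) cannot be weakened to continuity, even for objectives affine in $y$.

**Example 5.2** Let $T'=[-1,1]$, $Y'=\mathcal K(t)=[0,1]$ and $F(t,y)=(1-t^2)y$. Then $\mathcal M(\pm1)=[0,1]$, and $\mathcal M(t)=\{0\}$ elsewhere. Fix any inner regularization. Consider $L(t,y)=g(t)+y$, with $g$ in the complete metric space

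$$X=\{g\in C[-1,1]:g\ge0,\ g(\pm1)=0\}.$$

For $a=\pm1$, let $\Omega(a,k)$ be the open set of those $g$ such that $\varphi_\varepsilon<\min\{i_\varepsilon(t):at\le1/2\}$ for some $\varepsilon<1/k$.

To see that $\Omega(1,k)$ is dense, take $g\in X$ and $0<r<1/2$. Choose $b\in\,]1/2,1[$ with $g(b)<r$, and then $\varepsilon<1/k$ with $i_\varepsilon(b)<r$. Since $i_\varepsilon(-1)=1$, there is $\rho\in\,]0,1[$ with $i_\varepsilon>1/2$ on $[-1,-1+\rho]$. Add to $g$ a continuous function with values in $[0,r]$ which equals $r$ on $[-1+\rho,1/2]$ and vanishes at $-1$, $b$ and $1$. The new $i_\varepsilon$ is at least $r$ on $[-1,1/2]$ and less than $r$ at $b$.

The case $a=-1$ is symmetric. By Baire's theorem some $g$ lies in all the sets $\Omega(a,k)$, and for this $g$ there is no viscosity solution.

Non-existence requires $S$ to have more than one point. The last example shows that slow convergence does not.

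**Example 5.3** In the setting of Proposition 3.1, take $\ell\notin N$, $|a|=1$ and $L(t,y)=L_\ell(t,y)+|t-a|^2$. By (3), $\omega=0$ and $S=\{a\}$, so $a$ is the unique viscosity solution. Nevertheless $\varphi_\varepsilon\ge\varphi_\varepsilon^\ell$, and therefore

$$\limsup_{\varepsilon\to0}\frac{\varphi_\varepsilon-\omega}{\gamma(\varepsilon)}=+\infty.$$

## 6 Conclusions

The weak topology in $R_2)$ and the strong one in $R_3)$ suffice to make the regularized values converge to the security value. They do not suffice to single out a decision for the leader, or to give a speed of convergence. For standard lower levels and Hölder objectives concave in the follower's variable, both can be guaranteed by a regularization independent of the leader exactly when the follower is seen through a completely continuous operator. Otherwise a single linear lower level defeats every inner regularization, for generic bilinear leaders.

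Two questions remain open. The first is to characterize the individual lower levels, in spaces without the Schur property, for which a suitable regularization exists. The second is whether the non-existence in Proposition 3.1 can be obtained with linear objectives that do not depend on $t$.

## References

[1] Loridan P., Morgan J.: New results on approximate solutions in two-level optimization. Optimization 20, 819–836 (1989)

[2] Lignola M.B., Morgan J.: Topological existence and stability for Stackelberg problems. J. Optim. Theory Appl. 84, 145–169 (1995)

[3] Lignola M.B., Morgan J.: Inner regularizations and viscosity solutions for pessimistic bilevel optimization problems. CSEF Working Paper 435 (2016). Journal version: J. Optim. Theory Appl. 173, 183–202 (2017)

[4] Attouch H.: Viscosity solutions of minimization problems. SIAM J. Optim. 6, 769–806 (1996)

[5] Lignola M.B., Morgan J.: Further on inner regularizations in bilevel optimization. J. Optim. Theory Appl. 180 (2019), doi:10.1007/s10957-018-1438-7

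[6] Caruso F., Lignola M.B., Morgan J.: Regularization and approximation methods in Stackelberg games and bilevel optimization. In: Bilevel Optimization: Advances and Next Challenges, pp. 77–138. Springer, Cham (2020)

[7] Carlier G., Mallozzi L.: Softening bilevel problems via two-scale Gibbs measures. Preprint (2019)

[8] Parra J., Salas D.: Applicability of the MPCC approach to Zeng reformulations of nonlinear pessimistic bilevel programming. arXiv:2611.27717 (2026)

[9] Bolte J., Pauwels E.: Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999 (2020)

[10] Schock E.: Approximate solution of ill-posed equations: arbitrarily slow convergence vs. superconvergence. In: Constructive Methods for the Practical Treatment of Integral Equations, pp. 234–243. Birkhäuser, Basel (1985)

[11] Selten R.: Reexamination of the perfectness concept for equilibrium points in extensive games. Int. J. Game Theory 4, 25–55 (1975)

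[12] Myerson R.B.: Refinements of the Nash equilibrium concept. Int. J. Game Theory 7, 73–80 (1978)

[13] Marchesi A., Farina G., Kroer C., Gatti N., Sandholm T.: Quasi-perfect Stackelberg equilibrium. Proceedings of AAAI (2019), arXiv:1811.03871

[14] Bessaga C., Pełczyński A.: On bases and unconditional convergence of series in Banach spaces. Studia Math. 17, 151–164 (1958)

[15] Kechris A.S.: Classical Descriptive Set Theory. Springer, New York (1995)
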